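# The Approximability of Two-Level Dynamic Rankings at a Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-level dynamic ranking, a user who expands a result is shown up to $W$ further results. Raman, Joachims and Shivaswamy construct such rankings for a utility that credits everything on the user's path, but compare them with static rankings on the first $k$ results of the path. The first objective can be approximated within a constant factor. We show that the second generally cannot. With binary relevance and no position discounts, and assuming P ≠ NP, a concave measure has a constant-factor approximation at a cutoff if and only if it is bounded. In the same setting we determine the best polynomial-time factor for each of their three unbounded measures. It is $W^{1/2}$ for precision and $W^{1/4}$ for the square-root measure, both up to a factor $W^{\varepsilon}$, and it is $\Theta(\log\log W/\log\log\log W)$ for the logarithmic measure. The lower bounds use $k=2W$, with $W$ growing with the input. The upper bounds hold for every $k$ and come from one algorithm, which may leave rows shorter than $W$.

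## 1 Introduction

A search result can be relevant to users who want different things next. In the two-level rankings of Raman, Joachims and Shivaswamy [16], all of these users expand the result and receive the same second-level list. Some gain depth from it. The others must read past it, and may stop before they reach the results meant for them.

The utility optimized in [16] does not charge for this reading, and the constant-factor guarantee stated there concerns that utility. The experiments comparing dynamic and static rankings do charge for it: each user's path is cut off after $k$ results. This raises the question of whether a better algorithm could extend the guarantee to the measure that is reported.

We show that none can unless P = NP, except when the measure is bounded. We work in the setting of the experiments in [16], with binary relevance and unit discounts. A user who sees $x$ relevant results has utility $g(x)$ for a concave function $g$. Table 1 gives our bounds for the four choices of $g$ in [16]. Here $\Lambda(W)=\log\log W/\log\log\log W$, the constant $\varepsilon>0$ is arbitrary, and $c>0$ is an absolute constant.

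| Measure | $g(x)$ | Achieved in polynomial time | NP-hard to achieve |
|---|---|---|---|
| PREC@$k$ | $x$ | $O(W^{1/2})$ | $W^{1/2-\varepsilon}$ |
| SQRT@$k$ | $\sqrt x$ | $O(W^{1/4})$ | $W^{1/4-\varepsilon}$ |
| LOG@$k$ | $\log(1+x)$ | $O(\Lambda(W))$ | $c\,\Lambda(W)$ |
| SAT2@$k$ | $\min(x,2)$ | $O(1)$ | |

*Table 1: Approximation factors for rows of width at most $W$. The upper bounds hold for all $k$. The lower bounds use $k=2W$, with $W$ part of the input.*

Our algorithm first builds a ranking without regard to reading cost and then narrows its rows. A user who expands few rows can read all of the narrowed rows. A user who expands many has already found many relevant results on the first level. For precision and the square root, the two cases balance at width $\sqrt W$.

Finally, we give two reductions from independent set which show that this strategy is essentially optimal. The first yields the exponents for all measures $x^a$. The second applies to every unbounded measure, and uses populations of users who need incompatible row widths.

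## 2 Related Work

Dynamic ranked retrieval was introduced by Brandt et al. [5]. The two-level model, the concave measures, the nested greedy algorithm and the evaluation on truncated paths are from [16]. We know of no earlier approximation algorithm or super-constant lower bound for the truncated two-level objective.

For static rankings a cutoff is a cardinality constraint. The greedy algorithm then achieves a constant factor for every concave $g$ [14], and Barman, Fawzi and Fermé [4] found the optimal constant for every sublinear $g$. Constant factors are also known for static rankings with user budgets [17] and with decaying attention [12]. In those models a document has the same position for all users. In ours, its position depends on what the user has expanded.

The closest lower bounds concern pricing and assortment problems, where an item intended for one customer diverts another. Chalermsook, Laekhanukit and Nanongkai [7] and Aouad et al. [2] encode independent sets through such diversion, and we borrow this idea. Using several scales that contribute equally to the optimum is also familiar from pricing and from unique coverage [7, 8]. Our reductions must in addition handle three freedoms of the two-level model: a diverted user returns to the first level, rows can be shortened, and any document can be used on either level.

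Our algorithm starts from the nested greedy method of [16]. We add a rule that moves a document only when its gain more than doubles. Such rules come from streaming algorithms for matchings, and were used for submodular objectives by Chakrabarti and Kale [6].

## 3 Two-Level Rankings at a Cutoff

An instance has documents $\mathcal D$, intents $t$ with probabilities $p_t$, relevance judgments $U(d|t)\in\{0,1\}$, and positive integers $L$, $W$ and $k$. A **ranking** $\Theta$ is a sequence of at most $L$ **rows**. A row consists of a **head** document and a list of at most $W$ **tail** documents. The number of tails is its **width**. No document appears twice in a ranking.

We use the user model of [16]. The user reads the heads in order. After a relevant head, the user reads its tails and then returns to the next head. The resulting sequence is the user's **path**, and only its first $k$ documents are **seen**. We may therefore assume $L\le k$ and $1\le W<k$.

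| Intent | $p_t$ | $d_1$ | $d_2$ | $d_3$ | $d_4$ | $d_5$ |
|---|---|---|---|---|---|---|
| $t_1$ | 1/3 | 1 | 1 | 1 | 0 | 0 |
| $t_2$ | 2/3 | 1 | 0 | 0 | 1 | 1 |

*Table 2: An instance in which deleting a tail helps.*

As an example, take Table 2 with $k=4$ and the rows $(d_1;d_2,d_3)$ and $(d_4;d_5)$. Both users see $d_1\to d_2\to d_3\to d_4$, which contains $7/3$ relevant documents on average. If we delete $d_3$, then $t_2$ reaches $d_5$ and the average rises to $8/3$. Thus the objective is not monotone.

## 4 Performance Measures at a Cutoff

Fix a concave, non-decreasing function $g$ on $[0,\infty)$ with $g(0)=0$ and $g(1)>0$. Then $g$ is subadditive, and $g(\theta x)\ge\theta g(x)$ for $0\le\theta\le1$. Let $X(\Theta,t)$ count the relevant documents on the path of $t$, and let $X_k(\Theta,t)$ count those that are seen. Define

$$U_g(\Theta)=\sum_t p_t\,g(X(\Theta,t)),\qquad V_g(\Theta)=\sum_t p_t\,g(X_k(\Theta,t)).$$

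The first is the utility of [16] with unit discounts. The second is the truncated measure of [16, Section 7.2]. We write $\mathrm{OPT}=\max_\Theta V_g(\Theta)$. A **$\rho$-approximation** returns a ranking of value at least $\mathrm{OPT}/\rho$. Scaling the $p_t$ changes no ratio, so we allow unnormalized weights.

Even an exact maximizer of $U_g$ can be poor for $V_g$. Let $g(x)=x$, $L=W$ and $k=2W$. Take one intent of weight 2 with $W(W+1)$ relevant documents, and $W$ intents of weight 1 with $W+1$ relevant documents each. No document is shared. Maximizing $U_g$ gives every row to the first intent, so that $V_g=4W$. Giving one row to each other intent yields $V_g=W(W+1)$.

## 5 Computing Rankings at a Cutoff

The algorithm has two stages. We count an evaluation of $g$ as one step. Only constant factors are at stake, so a rational concave approximation of $g$ would serve equally well.

### 5.1 Building the Rows

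The first stage approximately maximizes

$$F(\Theta)=\sum_t p_t\,g(\min\{k,X(\Theta,t)\})\ \ge\ V_g(\Theta).$$

The analysis in [16] treats rows as freely combinable and does not address the ban on repeated documents. We therefore use a variant of that algorithm and give a full proof.

Represent a ranking by the pairs $(h,h)$ for its heads $h$ and the pairs $(h,d)$ for the tails $d$ of $h$. For any set $S$ of pairs, put

$$f(S)=\sum_t p_t\,g\Big(\min\Big\{k,\sum_{(h,d)\in S}U(h|t)U(d|t)\Big\}\Big).$$

This function extends $F$ and is monotone and submodular. Write $f(R\mid A)=f(A\cup R)-f(A)$ and $L'=\min\{L,\lfloor k/2\rfloor\}$.

**Algorithm 1.** The input is a partition of $\mathcal D$ into possible heads $\mathcal D_1$ and possible tails $\mathcal D_2$.

1. Set $A=\emptyset$, and set the price $\pi_d=0$ for all $d\in\mathcal D_2$.
2. Repeat for $\min\{L',|\mathcal D_1|\}$ rounds:
   - For each unselected $h\in\mathcal D_1$, start with $R_h=\{(h,h)\}$. Call $(h,d)$, for $d\in\mathcal D_2$, *eligible* if its gain $f((h,d)\mid A\cup R_h)$ exceeds $2\pi_d$. Add an eligible pair of largest gain to $R_h$, until $W$ pairs have been added or none is eligible.
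   - Select the $h$ with the largest $f(R_h\mid A)$ and add $R_h$ to $A$. For each of its tails $d$, set $\pi_d$ to the gain of $(h,d)$.
3. Keep each tail only in the last row that took it, and return the resulting ranking $S$.

**Lemma 1.** *A ranking $\Theta$ with at most $L'$ rows and $F(\Theta)\ge\mathrm{OPT}/96$ can be found in deterministic polynomial time.*

*Proof.* Suppose a set of pairs is ordered, and $\mu(e)$ is the gain of $e$ over its predecessors. By submodularity, every subset $S'$ satisfies

$$f(S')\ge\sum_{e\in S'}\mu(e).\tag{1}$$

Since $L\le3L'$, an optimal ranking splits into three rankings of at most $L'$ rows. One of them has $f$-value at least $\mathrm{OPT}/3$. Partition $\mathcal D$ by pairwise independent fair bits. Delete from this ranking the rows with heads in $\mathcal D_2$ and all tails in $\mathcal D_1$. Each pair survives with probability at least $1/4$. By (1), some partition leaves a ranking $O$ with $f(O)\ge\mathrm{OPT}/12$.

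The sample space has size $O(|\mathcal D|)$, so we run Algorithm 1 on all its partitions and keep the best output. It remains to show that $f(O)\le8f(S)$ for the partition that gives $O$.

Order $A$ by insertion. Successive gains of pairs with the same tail more than double, so their sum is at most twice the last one. With the final prices, (1) gives

$$f(A)\le2f(S),\qquad\sum_d\pi_d\le f(S).\tag{2}$$

Assign to each head $h$ of $O$ a distinct round in which it was a candidate. If $h$ was selected, use its own round. Otherwise use a round that selected a head outside $O$. Let $A'$ be the set at the start of the assigned round, $R_h$ the candidate row, and $\sigma_h$ the increase of $f(A)$ in that round. Then $f(R_h\mid A')\le\sigma_h$.

Let $O_h$ be the row of $h$ in $O$, and let $d$ be one of its tails. Suppose that $f((h,d)\mid A'\cup R_h)>2\pi_d$. Prices only increase, so $(h,d)$ was eligible throughout the construction of $R_h$. Hence $W$ pairs of at least this gain were added, and the gain is at most $\sigma_h/W$. It follows that

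$$f(O_h\mid A)\le f(R_h\mid A')+\sum_{e\in O_h}f(e\mid A'\cup R_h)\le2\sigma_h+2\sum_{d\text{ tail of }O_h}\pi_d .$$

The tails of $O$ are distinct, and $\sum_h\sigma_h\le f(A)$. Summing over $h$ and using (2), we get $f(O)\le3f(A)+2\sum_d\pi_d\le8f(S)$. ∎

Without the cap at $k$, and with $L$ in place of $L'$, the same proof approximates $U_g$ within a factor 32. The super-constant lower bounds of Section 6 are therefore caused by the cutoff.

### 5.2 Narrowing the Rows

Let $\Theta$ be the ranking from Lemma 1. Let $c_t$ be the number of its heads that are relevant to $t$, and let $y_t=\min\{k,X(\Theta,t)\}$. Deleting all tails gives a static ranking $\Theta^0$ with $V_g(\Theta^0)=\sum_tp_tg(c_t)$.

**Lemma 2.** *For every integer $1\le w\le W$, one can find in deterministic polynomial time a ranking $\Theta^w$ with*

$$V_g(\Theta^w)\ge\frac1{12}\sum_{t:\ c_tw\le k/2}p_t\,g\Big(\frac{w\,y_t}{W}\Big).$$

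*Proof.* We keep all heads and at most $w$ tails in each row. An intent with $c_tw\le k/2$ then has a path of length at most $k/2+c_tw\le k$, and sees all of it. The total utility of these intents is thus a non-negative monotone submodular function of the retained tails. The constraint is a partition matroid, so the greedy algorithm attains half of the maximum [9]. Let $\Theta^w$ be its output.

To bound the maximum, keep a uniformly random set of $w$ tails in each row, or all tails if there are fewer. Fix one of these intents with $c_t\ge1$, since otherwise $y_t=0$. Its count $Y$ of relevant documents is $c_t$ plus a sum of independent hypergeometric variables. So $Y\ge1$, its mean $\mu$ is at least $wy_t/W$, and its variance is at most $\mu$.

If $\mu\le2$, then $Y\ge\mu/2$ always. Otherwise Cantelli's inequality gives $\Pr[Y\le\mu/2]\le4/(4+\mu)\le2/3$. In both cases $\mathbb E\,g(Y)\ge g(\mu)/6$. ∎

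The second stage returns the best of $\Theta^0,\dots,\Theta^W$.

**Theorem 1.** *For binary relevance, rows of width at most $W$, and all $L$ and $k$, the measure $V_g$ has a deterministic polynomial-time approximation with factor*

1. *$O(W^{a/2})$ if $g(x)=x^a$ with $0<a\le1$;*
2. *$O(\Lambda(W))$, as $W\to\infty$, if $g(x)=\log(1+x)$;*
3. *$O(1)$, depending on $g$, if $g$ is bounded.*

*Proof.* For the first two parts it suffices, by Lemma 1, to compare the output with $F(\Theta)=\sum_tp_tg(y_t)$.

*Part 1.* Let $w=\lceil\sqrt W\rceil$. If $c_tw\le k/2$, we use $g(wy_t/W)\ge W^{-a/2}g(y_t)$. Otherwise $c_t>k/(4\sqrt W)$, and so $g(c_t)\ge W^{-a/2}g(y_t)/4$. Hence

$$F(\Theta)\le W^{a/2}\big(12V_g(\Theta^w)+4V_g(\Theta^0)\big).$$

*Part 2.* Fix an integer $\kappa\ge2$ and put $b_j=2^{\kappa^j}$ for $j\ge0$. At most $1+\log_\kappa\log_2W$ indices have $b_j\le W$. For these, put $w_j=\lfloor W/b_j\rfloor\ge W/(2b_j)$.

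Consider an intent with $c=c_t\ge1$ and $y=y_t$. If $1+y\le(1+c)^{8\kappa}$, then $g(y)\le8\kappa g(c)$. Otherwise take the least $j$ with $b_j\ge2c$. It satisfies

$$b_j\le(2c)^\kappa\le(1+c)^{2\kappa}\le(1+y)^{1/4}.$$

Since $y\le c(W+1)$, we also have $W+1>(1+c)^{8\kappa-1}\ge b_j$, so $w_j$ is defined. Moreover $cw_j\le W/2\le k/2$, and

$$g\Big(\frac{w_jy}{W}\Big)\ge\frac12\log\frac{1+y}{b_j}\ge\frac38\,g(y).$$

Therefore $F(\Theta)\le8\kappa V_g(\Theta^0)+32\sum_jV_g(\Theta^{w_j})$. The factor is $O(\kappa+\log_\kappa\log W)$, and we take $\kappa=\lceil\Lambda(W)\rceil$.

*Part 3.* Let $P$ be the largest weight of intents that $L$ documents can cover. Then $\mathrm{OPT}\le P\sup g$. The greedy static ranking for coverage [14] has value at least $(1-1/e)P\,g(1)$. ∎

## 6 Lower Bounds

Both reductions start from a graph $H$ on $n$ vertices with independence number $\alpha(H)$. Both produce instances with binary relevance, $L=W$ and $k=2W$. An independent set will give rows whose users do not expand each other's heads. The main work is to bound all rankings when $\alpha(H)$ is small.

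### 6.1 Precision and Other Powers

We use two published results.

- **Håstad and Zuckerman [10, 18].** For every $\eta>0$, it is NP-hard to distinguish $\alpha(H)\ge n^{1-\eta}$ from $\alpha(H)\le n^\eta$.
- **Motzkin and Straus [13].** For non-negative vertex weights $z_v$, the sum of $z_uz_v$ over ordered pairs of equal or adjacent vertices is at least $(\sum_vz_v)^2/\alpha(H)$.

Set $L=W=n$ and $k=2n$. Each vertex **owns** $n+1$ documents. Let $q$ be the least power of two with $q\ge n(n+1)$, and identify the documents with distinct elements of the field $\mathbb F_q$. Let $\delta$ be the power of two in $[n^{-1/2},2n^{-1/2})$, and fix $C\subseteq\mathbb F_q$ of size $\delta q$.

For a polynomial $\omega$ of degree at most 2 over $\mathbb F_q$, let $\xi_d(\omega)$ be 1 if $\omega(d)\in C$ and 0 otherwise. When $\omega$ is uniform, the $\xi_d$ are 3-wise independent with mean $\delta$.

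The intents are the $nq^3$ pairs $(u,\omega)$ of a vertex and a polynomial, and they are equally likely. A document $d$ owned by $v$ is relevant to $(u,\omega)$ if and only if

$$u=v,\qquad\text{or}\qquad u\text{ is adjacent to }v\text{ and }\xi_d(\omega)=1 .$$

**Lemma 3.** *In this instance $\mathrm{OPT}\ge g(n)\,\alpha(H)/n$, and every ranking $\Theta$ satisfies*

$$\mathbb E_t\,X_k(\Theta,t)=O\big(\alpha(H)\sqrt n\,\log n\big).$$

*Proof.* For each vertex $v$ of a maximum independent set, form a row from the documents that $v$ owns. An intent $(v,\omega)$ expands only this row. Its path has length at most $2n$ and contains $n+1$ relevant documents. This proves the first claim.

Now fix any ranking. Let row $r$ have width $w_r$ and head $h_r$, owned by $v_r$. We divide the relevant documents seen by a random intent $(u,\omega)$ into four kinds.

*Heads.* Each head is relevant with probability at most $1/n+\delta\le2\delta$. The heads contribute at most $2\delta n$.

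*Tails not owned by $u$.* Row $r$ contains at most $Z_r=\sum_{d\text{ tail of }r}\xi_d$ relevant tails of this kind. Consider the rows in which the user sees a tail. All but the last are read completely, so their total width is at most $k+n=3n$. The count is therefore at most

$$6\delta n+\sum_r\mathbf 1[h_r\text{ is relevant}]\,(Z_r-2\delta w_r)^+ .$$

The relevance of $h_r$ is determined by $u$ and $\xi_{h_r}$. Conditional on these, the summands of $Z_r$ are pairwise independent, so $Z_r$ has mean $\delta w_r$ and variance at most $\delta w_r$. For $\mu>0$ we have $(z-2\mu)^+\le(z-\mu)^2/(4\mu)$. Thus the conditional mean of $(Z_r-2\delta w_r)^+$ is at most $1/4$. This kind contributes at most $7\delta n$.

*Tails owned by $u$, in rows with $v_r\ne u$.* A given tail is counted only if $u$ is its owner and $\xi_{h_r}=1$. This has probability $\delta/n$. There are at most $n^2$ tails, so the contribution is at most $\delta n$.

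*Tails owned by $u$, in rows with $v_r=u$.* Let $P_r$ be the probability over $\omega$ that $(v_r,\omega)$ sees $h_r$. The contribution is at most $\frac1n\sum_rw_rP_r$.

Consider the rows $r'$ before $r$ for which $v_{r'}$ is equal or adjacent to $v_r$, and let $A_r$ be their total width. The path of $(v_r,\omega)$ has at least $Y_r=\sum_{r'}w_{r'}\xi_{h_{r'}}$ documents before $h_r$. This variable has mean $\delta A_r$ and variance at most $\delta nA_r$. Put $B=4n/\delta$. If $A_r\ge B$, then seeing $h_r$ requires $Y_r<2n\le\delta A_r/2$. Chebyshev's inequality gives

$$P_r\le B/A_r .\tag{3}$$

Next, fix $A\ge n$, and let $z$ be the total width of the rows with $A_r\le A$. Apply the Motzkin–Straus inequality, with $z_v$ the total width of those among these rows that have $v_r=v$. Charging each pair of rows to the later one gives

$$\frac{z^2}{\alpha(H)}\le\sum_{r:\,A_r\le A}w_r(2A_r+w_r)\le3Az,\qquad\text{so}\qquad z\le3\alpha(H)A.\tag{4}$$

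By (4), the rows with $A_r\le B$ add at most $3\alpha(H)B$ to $\sum_rw_rP_r$. By (3) and (4), for each $j\ge1$ the rows with $2^{j-1}B<A_r\le2^jB$ add at most $6\alpha(H)B$. Since $A_r\le n^2$, only $O(\log n)$ values of $j$ occur. As $B/n\le4\sqrt n$, this kind contributes $O(\alpha(H)\sqrt n\log n)$.

The first three kinds contribute at most $10\delta n\le20\sqrt n$, which completes the proof. ∎

**Theorem 2.** *Let $g(x)=x^a$ with $0<a\le1$, and let $0<\varepsilon<a/2$. It is NP-hard to approximate $V_g$ within $W^{a/2-\varepsilon}$, even with binary relevance, equally likely intents, $L=W$ and $k=2W$.*

*Proof.* Take $\eta=\varepsilon/3$. If $\alpha(H)\ge n^{1-\eta}$, then $\mathrm{OPT}\ge n^{a-\eta}$. If $\alpha(H)\le n^\eta$, then Lemma 3 and Jensen's inequality give $\mathrm{OPT}=O(n^{a/2+\eta}\log n)$. For large $n=W$, the ratio exceeds $W^{a/2-\varepsilon}$. ∎

### 6.2 All Unbounded Measures

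The previous reduction separates about $W$ relevant documents from about $\sqrt W$. For the logarithm this is worth only a factor 2. To obtain a gap of order $s$, we use $s$ populations of users. A row that is wide enough to help one population will obstruct the next.

We need the following standard consequence of the derandomized graph products of Alon et al. [1]. We include the derivation because $s$ will grow with the input.

**Lemma 4.** *There is a positive integer $C_0$ with the following property. Given a 3SAT formula $\varphi$ and a power of two $s\ge2$, put $Q=s^{C_0}$. In time polynomial in $|\varphi|$ and $s$, one can construct an integer $m\ge1$ and a graph $H$ with $n\le Qm$ vertices and maximum degree at most $Q$. If $\varphi$ is satisfiable, then $\alpha(H)\ge m$. Otherwise $\alpha(H)\le m/s$.*

*Proof.* By the PCP theorem and degree reduction [3, 15], there are constants $D$ and $0<\beta_0<\beta_1<1$ and a reduction from $\varphi$ to a graph $H_0$ of maximum degree $D$. Its largest independent set has density at least $\beta_1$ if $\varphi$ is satisfiable, and at most $\beta_0$ otherwise.

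Fix $\lambda>0$ with $6\lambda<\beta_1$ and $\beta_0+2\lambda<\beta_1-2\lambda$. On the vertices of $H_0$, construct a regular expander of constant degree $\Delta$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Let $N$ be the number of its walks with $\ell$ vertices. The fraction of these walks that stay in a set of density $\beta$ is at most $(\beta+2\lambda)^\ell$. It is at least $(\beta-2\lambda)^\ell$ if $\beta>6\lambda$ (see [1] and [11, Section 3]).

The vertices of $H$ are the walks whose vertex sets are independent in $H_0$. Two walks are adjacent if their union is not independent. Then $\alpha(H)$ is the largest number of walks inside one independent set of $H_0$, and the degree of $H$ is at most $\ell^2D\Delta^{\ell-1}$.

Choose $\ell=O(\log s)$ with $(\beta_0+2\lambda)^\ell\le(\beta_1-2\lambda)^\ell/s$, and set $m=\lceil(\beta_1-2\lambda)^\ell N\rceil$. The bounds on $\alpha(H)$ follow, and both the degree and $n/m$ are $s^{O(1)}$. ∎

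Let $g$ be unbounded, and take $H,m,s,Q$ from Lemma 4. Starting from $c_1=1$, define for $i=1,\dots,s$

$$x_i=\text{the least power of two with }g(x_i)\ge sQ\,g(2Qc_i),\qquad c_{i+1}=4s^2Q\,x_i .\tag{5}$$

Thus $c_1<x_1<c_2<\dots<x_s$. Set

$$M=sQx_s^2,\qquad L=W=mM,\qquad k=2W,\qquad w_i=\frac{W}{s\,x_i}.$$

Here $M$ is a power of two, and $w_1>\dots>w_s$ are integers. Fix sets $C_i\subseteq\mathbb F_M$ with $|C_i|=c_i$. The instance has three parts.

- **Intents.** For each vertex $v$, each $j\in\mathbb F_M$ and each $i\le s$, there is a **group** $G(v,j,i)$ of equally weighted intents, with total weight $1/g(x_i)$. The group consists of $w_i$ **cells**. Each cell has one intent for every affine bijection $\omega$ of $\mathbb F_M$.
- **Private documents.** Each cell has $x_i$ documents that are relevant exactly to its intents.
- **Main documents.** There is a document $h_{v,j}$ for every $(v,j)$. An intent of $G(v,j,i)$ with map $\omega$ finds its **own** main document $h_{v,j}$ relevant. It finds another main document $h_{u,j'}$ relevant if and only if $u$ is adjacent to $v$ and $\omega(j')\in C_i$.

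For uniform $\omega$, each event $\omega(j')\in C_i$ has probability $c_i/M$. These events have non-positive pairwise covariances, because $\omega$ sends two distinct points to a uniform pair of distinct points.

**Lemma 5.** *If $\alpha(H)\ge m$, then $\mathrm{OPT}\ge sW$. If $\alpha(H)\le m/s$, then $\mathrm{OPT}\le8W$.*

*Proof.* Let $I$ be an independent set of size $m$. For $v\in I$ and $j\in\mathbb F_M$, form a row with head $h_{v,j}$. Its tails are the $\sum_iw_ix_i=W$ private documents of the groups $G(v,j,i)$. An intent in one of these $sW$ groups expands only its own row, so it sees its whole path. Each such group contributes at least 1, which proves the first claim.

Now let $\alpha(H)\le m/s$ and fix any ranking. It has at most $W$ rows, and the instance has $snM\le sQW$ groups. Since $g$ is subadditive, we can bound separately the utility from four kinds of relevant documents.

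*Main documents.* An intent of $G(v,j,i)$ has at most $1+Qc_i\le2Qc_i$ relevant main documents. By (5), each group contributes at most $1/(sQ)$. The total is at most $W$.

*Private documents in rows with a private head.* Such a row serves only the cell of its head. It contributes at most $1/w_i\le1$, where $i$ is the index of that cell's group. The total is at most $W$.

*Private documents under a main document that is not the intent's own.* Each such document is seen by at most a fraction $c_i/M$ of its cell. The mean count in a group is thus at most $x_ic_i/M\le1$. By Jensen's inequality, the group contributes at most $g(1)/g(x_i)\le1/(sQ)$. The total is at most $W$.

*Private documents under the intent's own main document.* We show that these contribute at most $5W$. A row with head $h_{v,j}$ serves the groups $G(v,j,1),\dots,G(v,j,s)$. The contribution of each group is at most the fraction of its intents that see the head.

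Call the row **$i$-wide** if its width exceeds $w_i$. If it is not $i$-wide, then the mean count in $G(v,j,i)$ is at most 1, because each private tail serves only one of the $w_i$ cells. That group then contributes at most $g(1)/g(x_i)\le1/s$. All such groups together contribute at most 1 per row. The least $i$ for which the row is $i$-wide contributes at most 1 more. Over all rows, this accounts for at most $2W$.

Every remaining group has $i\ge2$ and belongs to an $(i-1)$-wide row. Fix $i\ge2$. For the rest of the proof, a *wide row of $v$* is an $(i-1)$-wide row with a head of the form $h_{v,j}$. Put $K=M/(sQ)$, and divide the wide rows into three classes.

1. *The first $K$ wide rows of each vertex.* There are at most $nK\le W/s$ of these.

2. *Other wide rows of a vertex $v$ that come after at least $K$ wide rows of a single neighbor $u$.* Let the row have head $h_{v,j}$. Let $Z$ count the earlier wide rows of $u$ whose heads are relevant to a random intent of $G(v,j,i)$. Its mean is $\mu\ge Kc_i/M=4sx_{i-1}$, and its variance is at most $\mu$. Seeing $h_{v,j}$ requires $Zw_{i-1}<k$, that is, $Z<2sx_{i-1}\le\mu/2$. By Chebyshev's inequality this has probability at most $4/\mu\le1/s$. The class contributes at most $W/s$.

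3. *All other wide rows.* Suppose that adjacent vertices $u$ and $v$ both have rows in this class, and that the row of $u$ comes first. Since that row is not in class 1, more than $K$ wide rows of $u$ precede the row of $v$. This puts the row of $v$ in class 2, a contradiction. The vertices with rows in this class are therefore independent, and the class has at most $\alpha(H)M\le W/s$ rows.

Each $i$ thus contributes at most $3W/s$, and all values of $i$ contribute at most $3W$. The four kinds add up to at most $8W$. ∎

**Theorem 3.** *Consider instances with binary relevance, $L=W$ and $k=2W$.*

1. *For every fixed unbounded $g$, it is NP-hard to approximate $V_g$ within any constant factor.*
2. *For $g(x)=\log(1+x)$, there is a constant $c>0$ such that it is NP-hard to approximate $V_g$ within $c\,\Lambda(W)$ for all large $W$.*

*Proof.* Lemmas 4 and 5 give a gap of $s/8$. Replacing the weights by rationals within a factor 2 leaves a gap of $\Omega(s)$. The instance has size polynomial in $|\varphi|$, $s$ and $x_s$.

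For part 1, take $s$ to be a large constant. Then $x_s$ is also a constant.

For part 2, (5) gives $x_i\le2(1+2Qc_i)^{sQ}$. Hence $\log x_1\le s^{O(1)}$ and $\log x_{i+1}\le s^{O(1)}\log x_i$. It follows that $\log x_s\le s^{C_1s}$ for an absolute constant $C_1$. Let $s$ be the largest power of two with $s^{C_1s}\le\log|\varphi|$. Then $x_s\le|\varphi|$, so the reduction takes polynomial time and $W\le|\varphi|^{O(1)}$. The gap is $\Omega(s)=\Omega(\Lambda(|\varphi|))=\Omega(\Lambda(W))$. ∎

Theorems 2 and 3 also hold if a ranking must have exactly $L$ rows of exactly $W$ tails. The good ranking of Lemma 5 already has this form. The good ranking of Lemma 3 has it once we append a row for each remaining vertex.

## 7 Conclusions and Future Work

We studied two-level rankings under the truncated measures by which they are compared with static rankings. For binary relevance and unit discounts, Theorems 1 and 3 show that a constant-factor guarantee is possible exactly for bounded measures, unless P = NP. Narrowing the rows of a greedy ranking attains the optimal exponent of $W$ for precision and the square root, and the optimal order for the logarithm.

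Several questions remain. Our lower bounds let $W$ grow with the input, so they do not determine the best constants at small widths such as the $W=2$ used in [16]. Our algorithm relies on short rows, and the best factors may be larger when every row must be full. It also uses the fact that every expanded head counts as one relevant document, so graded relevance needs a different argument.

## References

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5, 1995.

[2] A. Aouad, V. Farias, R. Levi, and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66, 2018.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[4] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021. arXiv:2010.00970.

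[5] C. Brandt, T. Joachims, Y. Yue, and J. Bank. Dynamic ranked retrieval. In *WSDM*, 2011.

[6] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 154, 2015.

[7] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. In *FOCS*, 2013. arXiv:1308.2617.

[8] E. Demaine, U. Feige, M. Hajiaghayi, and M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM J. Computing*, 38, 2008.

[9] M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

[10] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182, 1999.

[11] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

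[12] J. Kleinberg, E. Ryu, and É. Tardos. Calibrated recommendations for users with decaying attention. arXiv:2302.03239, 2023.

[13] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian J. Mathematics*, 17, 1965.

[14] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[15] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Computer and System Sciences*, 43, 1991.

[16] K. Raman, T. Joachims, and P. Shivaswamy. Structured learning of two-level dynamic rankings. In *CIKM*, 2011. Section numbers refer to arXiv:1108.2754.

[17] G. Zhang, N. Tatti, and A. Gionis. Ranking with submodular functions on a budget. arXiv:2204.04168, 2022.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
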